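\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\tF}{\tilde{\mathbf{F}}}
\newcommand{\obs}{\mathbf{y}}
\newcommand{\bipar}{\mathbf{m}}
\newcommand{\Gn}{\mathbf{\Gamma}_{\mathrm{n}}}
\newcommand{\mupr}{\mu_{\mathrm{pr}}}
\newcommand{\nin}{n_{\mathrm{in}}}
\newcommand{\nout}{n_{\mathrm{out}}}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}

\title{A short proof of the surrogate error bound\\ in Bayesian optimal experimental design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the double-loop Monte Carlo estimator of the expected information gain (EIG) when a surrogate replaces the parameter-to-observable map in the inner loop. Wu, O'Leary-Roseberry, Chen, and Ghattas proved that a root-mean-square surrogate error $\varepsilon$ changes the estimated normalization constants and the estimated EIG by $O(\varepsilon)$. We give a shorter proof. The square root of an estimated normalization constant is a Euclidean norm, so both bounds follow from one reverse triangle inequality. The argument does not need the two moment assumptions of the original theorem. It also improves the constant in the EIG bound from the reciprocal of the normalization constant to the reciprocal of its square root. An example shows that this power is optimal.
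\end{abstract}

\section{Introduction}\label{sec:intro}

When measurements are expensive, one would like to place sensors where they reveal the most about the unknown parameters of a model. Bayesian optimal experimental design (OED) often does so by maximizing the expected information gain (EIG). The usual double-loop Monte Carlo (DLMC) estimator of the EIG spends nearly all of its model evaluations on the normalization constant in Bayes' rule, also called the evidence. For models governed by partial differential equations, it is natural to pass these evaluations to a surrogate. One then has to know how the surrogate error affects the result.

Several approaches to this question have been developed, based on (1) Lipschitz continuity of the Gaussian noise density, used by Marzouk and Xiu \cite{MX} to prove convergence of polynomial chaos approximations of the posterior, (2) perturbation of the negative log-likelihood, or potential, which gives stability of the evidence and the posterior \cite{Stuart,Sprungk,CL}, and (3) Kullback--Leibler estimates, which give stability of the exact EIG \cite{DHR} and convergence of entropy estimators \cite{CHHS}. In the third class the surrogate also generates the data, so the quantities differ from those considered below, and further assumptions such as fourth moments are imposed.

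Here we revisit the theorem of Wu, O'Leary-Roseberry, Chen, and Ghattas \cite[Theorem 1]{WOCG}, which treats the DLMC estimator itself and was stated for a derivative-informed projected neural network (DIPNet). Their proof, the only one of this theorem that we know, belongs to the second class. It bounds a difference of likelihoods by a difference of quadratic potentials. This creates an unbounded factor, which must then be controlled by the Cauchy--Schwarz inequality and by second moments of both the map and the surrogate.

We instead write the square root of the estimated evidence as the norm of a vector whose entries are globally Lipschitz in the model output. No unbounded factor appears, and the resulting bound is already a multiple of the root-mean-square error in the hypothesis. Both ingredients have precedents. Using the Lipschitz continuity of the Gaussian, rather than that of its exponent, is the idea of \cite{MX}, which is the closest earlier work in method. Comparing square roots of likelihoods and evidences is standard in Hellinger estimates; see \cite{Stuart,CD} and \cite[Theorem 5]{Sprungk}. Our contribution is to combine them into a short proof of the theorem, with fewer assumptions and with the optimal dependence on the evidence.

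Section \ref{sec:setup} defines the estimators. Section \ref{sec:error} contains the theorem and its proof, followed by two complements on the constant. Section \ref{sec:conclusions} concludes.

\section{Problem setup}\label{sec:setup}

\subsection{Bayesian inverse problem and sensor design}

The parameter $\bipar\in\R^n$ has a nondegenerate Gaussian prior $\mupr$, and $\E$ denotes expectation over $\bipar\sim\mupr$. A measurable map $\bF_d:\R^n\to\R^d$ returns the observables at $d$ candidate sensors. Its surrogate $\tF_d:\R^n\to\R^d$ may be any fixed measurable map, for instance a trained DIPNet. A design is a matrix $\W\in\R^{r\times d}$ that selects $r$ distinct coordinates, and $\mathcal W$ is the finite set of designs.

The data are $\W\bF_d(\bipar)$ plus centered Gaussian noise with positive definite covariance $\Gn$, which may depend on $\W$. Choose $\sigma>0$ such that $\sigma^2$ is a lower bound for the eigenvalues of $\Gn$ for all designs. Write $\|\cdot\|$ for the Euclidean norm and $\|\mathbf z\|_{\Gn^{-1}}=\|\Gn^{-1/2}\mathbf z\|$. Then
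\begin{equation}\label{eq:sigma}
\|\W\mathbf v\|_{\Gn^{-1}}\le \|\W\mathbf v\|/\sigma\le\|\mathbf v\|/\sigma
\qquad\text{for all }\mathbf v\in\R^d .
\end{equation}
The likelihood is
\[
\pi_{\mathrm{like}}(\obs\vert\bipar,\W)=\exp\Big(-\tfrac12\|\obs-\W\bF_d(\bipar)\|_{\Gn^{-1}}^2\Big).
\]
As in \cite{WOCG}, we drop the normalizing factor of the Gaussian density. Restoring it would rescale all evidences by the same fixed number and leave the EIG estimators unchanged.

\subsection{Double-loop Monte Carlo estimators}

We condition on the outer samples $(\bipar_i,\obs_i)$, $i=1,\dots,\nout$. Their values are arbitrary, and $\obs_i$ may depend on $\W$. For each $i$, the inner samples $\bipar_{i,1},\bipar_{i,2},\dots$ are i.i.d.\ with law $\mupr$, and ``almost surely'' refers to these samples. In terms of the residuals
\[
\rho_i(\bipar)=\|\obs_i-\W\bF_d(\bipar)\|_{\Gn^{-1}},\qquad
\tilde\rho_i(\bipar)=\|\obs_i-\W\tF_d(\bipar)\|_{\Gn^{-1}},
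\]
the estimated normalization constants without and with the surrogate are
\begin{equation}\label{eq:pi}
\hat\pi_i=\frac1{\nin}\sum_{j=1}^{\nin}e^{-\rho_i(\bipar_{i,j})^2/2},\qquad
\tilde\pi_i=\frac1{\nin}\sum_{j=1}^{\nin}e^{-\tilde\rho_i(\bipar_{i,j})^2/2}.
\end{equation}
These are $\hat\pi(\obs_i,\W)$ and $\tilde\pi(\obs_i,\W)$ in \cite{WOCG}. We denote their means, and the smaller of the two, by
\[
Z_i=\E\big[e^{-\rho_i^2/2}\big],\qquad
\tilde Z_i=\E\big[e^{-\tilde\rho_i^2/2}\big],\qquad
c_i=\min\{Z_i,\tilde Z_i\}.
\]
All five numbers depend on $\W$ and lie in $(0,1]$, because the exponentials do. The two EIG estimators are
\begin{equation}\label{eq:Psi}
\Psi^{dl}(\W)=\frac1{\nout}\sum_{i=1}^{\nout}\log\frac{\pi_{\mathrm{like}}(\obs_i\vert\bipar_i,\W)}{\hat\pi_i},\qquad
\Psi^{nn}(\W)=\frac1{\nout}\sum_{i=1}^{\nout}\log\frac{\pi_{\mathrm{like}}(\obs_i\vert\bipar_i,\W)}{\tilde\pi_i}.
\end{equation}
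Thus $\Psi^{nn}-\Psi^{dl}$ is the average over $i$ of $\log\hat\pi_i-\log\tilde\pi_i$.

\section{Error analysis}\label{sec:error}

\subsection{Error bounds for the normalization constant and the EIG}

The following is \cite[Theorem 1]{WOCG}, with explicit constants and without the assumptions $\E\|\bF_d\|^2<\infty$ and $\E\|\tF_d\|^2<\infty$.

\begin{theorem}\label{thm:main}
Let $\varepsilon\ge0$ and suppose that $\E\|\bF_d-\tF_d\|^2\le\varepsilon^2$. Then, almost surely, for all sufficiently large $\nin$, all $\W\in\mathcal W$, and all $i=1,\dots,\nout$,
\begin{equation}\label{eq:main}
|\hat\pi_i-\tilde\pi_i|\le\frac{\varepsilon}{\sigma}
\qquad\text{and}\qquad
|\Psi^{dl}(\W)-\Psi^{nn}(\W)|\le C\varepsilon,
\quad\text{where }\ C=\frac1{\sigma\,\nout}\sum_{k=1}^{\nout}\frac1{\sqrt{c_k}} .
\end{equation}
\end{theorem}

\begin{proof}
There are finitely many pairs $(i,\W)$, so we may fix one. Let
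\[
\rms{f}=\Big(\frac1{\nin}\sum_{j=1}^{\nin}\|f(\bipar_{i,j})\|^2\Big)^{1/2}
\]
be the rescaled Euclidean norm of the sample values of a function $f$. With $g(t)=e^{-t^2/4}$, definition \eqref{eq:pi} says that
\[
u:=\sqrt{\hat\pi_i}=\rms{g(\rho_i)},\qquad v:=\sqrt{\tilde\pi_i}=\rms{g(\tilde\rho_i)}.
\]
We have $\max|g'|=|g'(\sqrt2)|=\kappa/2$, where $\kappa=\sqrt{2/e}<1$. Also $|\rho_i-\tilde\rho_i|\le\|\bF_d-\tF_d\|/\sigma$ by \eqref{eq:sigma}. The reverse triangle inequality therefore gives
\begin{equation}\label{eq:key}
2|u-v|\le2\rms{g(\rho_i)-g(\tilde\rho_i)}\le\frac\kappa\sigma\,\rms{\bF_d-\tF_d}.
\end{equation}
This controls both errors, since the mean value theorem on $(0,1]$ yields
\begin{equation}\label{eq:mvt}
|\hat\pi_i-\tilde\pi_i|\le2|u-v|,\qquad
|\log\hat\pi_i-\log\tilde\pi_i|\le\frac{2|u-v|}{\min\{u,v\}}.
\end{equation}
If $\varepsilon=0$, the right side of \eqref{eq:key} vanishes almost surely and we are done. Otherwise, by the strong law of large numbers, almost surely $\rms{\bF_d-\tF_d}$ has a limit at most $\varepsilon$ and $\min\{u,v\}\to\sqrt{c_i}$. As $\kappa<1$, the two bounds in \eqref{eq:mvt} are eventually below $\varepsilon/\sigma$ and $\varepsilon/(\sigma\sqrt{c_i})$. Averaging the second over $i$ completes the proof.
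\end{proof}

The constant $1/\sigma$ in the first bound depends only on the noise, whereas its counterpart in \cite{WOCG} involves $\obs_i$ and the sample second moments of both maps. Note also that \eqref{eq:key} and \eqref{eq:mvt} hold for every sample. In particular, the root-mean-square value of $\hat\pi_i-\tilde\pi_i$ is at most $\varepsilon/\sigma$ for every $\nin\ge1$.

\subsection{Uniformity in the surrogate}

As in \cite{WOCG}, the constant $C$ involves the evidence of the surrogate. The next result, which is not needed for Theorem \ref{thm:main}, confirms that this conceals no dependence on $\varepsilon$. Part (a) uses Jensen's inequality in the manner of \cite[Proposition 6]{Sprungk}.

\begin{corollary}\label{cor:uniform}
In the setting of Theorem \ref{thm:main}, the following hold for each design.
\begin{enumerate}
\item[(a)] If $\E\|\bF_d\|^2\le M^2$ and $\E\|\tF_d\|^2\le M^2$ for some $M\ge 0$, then, for every $\varepsilon$,
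\[
C\le\frac1{\sigma\,\nout}\sum_{i=1}^{\nout}\exp\Big(\frac{(\|\obs_i\|+M)^2}{4\sigma^2}\Big).
\]
\item[(b)] If $\varepsilon\le\sigma\min_i\sqrt{Z_i}$, then, with no moment assumption,
\[
C\le\frac2{\sigma\,\nout}\sum_{i=1}^{\nout}\frac1{\sqrt{Z_i}}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Since $\rho_i\le(\|\obs_i\|+\|\bF_d\|)/\sigma$, Jensen's and Minkowski's inequalities give
\[
-\log Z_i\le\tfrac12\E[\rho_i^2]\le\frac{(\|\obs_i\|+M)^2}{2\sigma^2}.
\]
The same bound holds for $\tilde Z_i$, and hence for $c_i$.

(b) Letting $\nin\to\infty$ in \eqref{eq:key} gives $|Z_i^{1/2}-\tilde Z_i^{1/2}|\le\varepsilon/(2\sigma)\le Z_i^{1/2}/2$. Hence $\sqrt{c_i}\ge\sqrt{Z_i}/2$.
\end{proof}

\subsection{Sharpness of the EIG bound}

The constant in \cite{WOCG} contains the reciprocal of a lower bound for the evidences, while \eqref{eq:main} contains $1/\sqrt{c_i}$. We show that no smaller power is possible.

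Take $d=r=\nout=1$, $\Gn=\sigma=1$, and $\obs_1=0$. Let $A$ be a half-space of prior probability $p\in(0,1)$. For $T,h>0$, set
\[
\bF_d=\sqrt2\,\mathbf 1_A+T\,\mathbf 1_{A^c},\qquad \tF_d=\bF_d+h\,\mathbf 1_A .
\]
The root-mean-square error is $\varepsilon=h\sqrt p$, and
\[
Z_1=pe^{-1}+(1-p)e^{-T^2/2},\qquad
c_1=\tilde Z_1=pe^{-(\sqrt2+h)^2/2}+(1-p)e^{-T^2/2}.
\]
As $\nin\to\infty$, the error $|\Psi^{dl}-\Psi^{nn}|$ tends almost surely to $\log(Z_1/\tilde Z_1)$. The derivative of $\tilde Z_1$ at $h=0$ is $-\sqrt2\,p/e$, and $C=1/\sqrt{c_1}$. Therefore
\[
\lim_{T\to\infty}\lim_{h\to0}\frac{\log(Z_1/\tilde Z_1)}{C\varepsilon}
=\lim_{T\to\infty}\frac{\sqrt{2p}}{e\sqrt{Z_1}}
=\sqrt{2/e}>0.85 .
\]
So Theorem \ref{thm:main} becomes false if $C$ is replaced by $0.85\,C$, even for bounded maps. In the same limit $c_1\to p/e$, which can be made arbitrarily small. It follows that $c_i^{-1/2}$ cannot be replaced by $Kc_i^{-\alpha}$ for any $\alpha<1/2$ and any absolute constant $K$.

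\section{Conclusions}\label{sec:conclusions}

We have derived both error bounds of \cite{WOCG} from the single inequality \eqref{eq:key}, which says that the square root of the estimated evidence is globally Lipschitz in the parameter-to-observable map. The proof requires only the mean-square accuracy of the surrogate, and its EIG constant is optimal in the worst case up to a factor of $\sqrt{e/2}<1.17$. Since it uses no property of the prior or of the parameter space, it applies unchanged to infinite-dimensional parameter fields. As in the original theorem, the EIG bound is conditional on the outer samples and holds for large $\nin$. Averaging it over the data at a fixed inner sample size is a natural next question.

\end{document}
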